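# Subdifferentials of optimal value functions beyond Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Huong, An and Xu estimated the Fréchet and Mordukhovich subdifferentials of optimal value functions under a metric qualification condition in Asplund spaces. We prove these estimates in arbitrary Banach spaces, under a strictly weaker metric inequality, provided that the epigraph of the objective and the graph of the constraint map are closed and *admissible*, that is, obey a bounded multiplier rule for convex Lipschitz objectives. Admissibility is automatic in Asplund spaces. For the constraint map, it is also necessary for the quantitative form of the estimates. We show that it holds in every Banach space for sets having an error bound with a Lipschitz residual that is weakly lower semicontinuous in the non-Asplund variable. The Mordukhovich estimates also require convergent approximate solutions and, in the singular case, lower semicontinuity of the value function. The limiting objects are the usual sequential ones in Asplund and in weakly compactly generated spaces. Elsewhere they are formed with bounded nets, which cannot be avoided in $\ell^\infty$.

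**Keywords** Optimal value functions · Metric qualification conditions · Non-Asplund spaces · Normal cones · Chain rules

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C31 · 46B20

## 1 Introduction

A basic task of sensitivity analysis is to bound the subdifferentials of an *optimal value function* $\mu(x)=\inf\{\varphi(x,y)\mid y\in F(x)\}$ by subgradients of $\varphi$ and coderivatives of $F$. For the limiting constructions this was done by Mordukhovich and Shao [17] and by Mordukhovich, Nam and Yen [16] under a normal qualification condition. Building on work of Ngai and Théra [18], Huong, An and Xu [9, Theorems 4.1 and 4.3] replaced that condition by a metric inequality $(A_1)$, or by an intersection formula $(A_2)$ which it implies. Related work includes the finite-dimensional calculus of Benko and Mehlitz [1], the formulas of Hai, Lara and Mordukhovich [8] in terms of Fréchet constructions alone, and the directional estimates of Mao and Ye [14] in Asplund spaces.

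The limiting estimates just mentioned require *Asplund spaces*. This excludes decision spaces such as $\ell^1$, $L^1$ and $C[0,1]$. The restriction cannot simply be deleted [18], and the usual remedy is to change the subdifferential. One may use Ioffe's approximate subdifferential [10, 11, 12], which is in general larger, or the construction of Fabian, Loewen and Mordukhovich [7] for Asplund generated spaces. Here we keep limits of Fréchet $\varepsilon$-normals and ask for which *data* the estimates survive.

We improve Theorems 4.1 and 4.3 of [9] in three respects.

1. The spaces may be arbitrary Banach spaces if $\operatorname{epi}\varphi$ and $\operatorname{Gr}F$ are admissible (Theorems 4.1 and 4.3 below). For $F$, this is exactly what the quantitative Fréchet estimate requires (Theorem 4.2). Our main new tool, Theorem 3.1, verifies admissibility by a primal condition. It applies, for example, when the parameter space is Asplund, $\varphi$ is Lipschitz and weakly lower semicontinuous in $y$, and $F$ has convex values and the Aubin property. Neither smoothness nor joint convexity is needed.
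2. Condition $(A_1)$ is weakened to a condition $(A_*)$. Even in finite dimensions, $(A_*)$ can hold when $(A_1)$, $(A_2)$ and the intersection rule all fail. It also suffices for the convex formulas of [9, Theorem 4.5].
3. The inner semicontinuity and semicompactness assumptions are imposed on approximate solutions only, so the perturbed problems need not be solvable.

The estimates use the standard sequential objects when the product space is Asplund or weakly compactly generated (WCG), and hence whenever it is separable. In other spaces they use bounded nets. The singular Mordukhovich estimate needs $\mu$ to be lower semicontinuous at the reference point, an assumption also needed in [9] (Remark 4.2).

Several devices in the proofs are known. Reduction to finite-dimensional subspaces is the basis of Ioffe's theory [10]. Differentiating a perturbed infimum goes back to Ekeland and Lebourg [5]. Condition $(A_*)$ is in the spirit of Clarke's calmness [3] and of the metric conditions of Ioffe and Penot [11], and approximate solutions were used by Thibault [19]. The new step is to replace the norm in an exact penalty by a seminorm that factors through an Asplund space, without increasing the penalty constant.

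Section 2 fixes the constructions. Section 3 treats admissible sets and their intersection rule. Section 4 contains the results on optimal value functions, together with examples showing their limits. Section 5 gives a chain rule.

## 2 Preliminaries

Except in Subsection 4.3, all spaces are real Banach spaces. Products carry the sum norm. Open and closed balls are written $B(z,r)$ and $\bar B(z,r)$. The normal cone and subdifferential of convex analysis are $N$ and $\partial_{MR}$.

**Definition 2.1** Let $s\in S\subset Z$ and $\varepsilon\ge0$. The set of *$\varepsilon$-normals* is
$$N_\varepsilon(s;S):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{S\ni z\to s}\frac{\langle z^*,z-s\rangle}{\|z-s\|}\le\varepsilon\Big\},$$
and $N_F:=N_0$. The *Mordukhovich normal cone* $N_M(s;S)$ [15, Definition 1.1] consists of the weak\* limits of sequences $z_k^*\in N_{\varepsilon_k}(s_k;S)$ with $\varepsilon_k\downarrow0$ and $S\ni s_k\to s$. Its counterpart for bounded nets is $N_T(s;S):=\bigcup_{t>0}t\Lambda(s;S)$, where
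$$\Lambda(s;S):=\bigcap_{\delta>0}\operatorname{cl}^*\big\{z^*\ \big|\ \|z^*\|\le1,\ z^*\in N_\delta(s';S)\text{ for some }s'\in S\cap B(s,\delta)\big\}.$$

The sets $t\Lambda(s;S)$ increase with $t$. For $\diamond\in\{F,M,T\}$, a function $f$ finite at $z$, and $(x,y)\in\operatorname{Gr}F$, put
$$\begin{aligned}
\partial_\diamond f(z)&:=\{z^*\mid (z^*,-1)\in N_\diamond((z,f(z));\operatorname{epi}f)\},\\
\partial^\infty_\diamond f(z)&:=\{z^*\mid (z^*,0)\in N_\diamond((z,f(z));\operatorname{epi}f)\},\\
D^*_\diamond F(x,y)(y^*)&:=\{x^*\mid (x^*,-y^*)\in N_\diamond((x,y);\operatorname{Gr}F)\}.
\end{aligned}$$
In Asplund spaces, the objects with subscript $M$ contain those of [9]. They coincide with them for closed sets and lower semicontinuous functions [15, Theorems 2.34 and 2.35].

**Proposition 2.1** *Let $s\in S\subset Z$.*

(i) *$N_M(s;S)\subset N_T(s;S)$, with equality if $Z$ is WCG.*

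(ii) *If $S\ni s_i\to s$, $z_i^*\in\Lambda(s_i;S)$ and $z_i^*\to z^*$ weak\* along a net, then $z^*\in\Lambda(s;S)$.*

(iii) *For a Banach space $V$ and $v\in V$, one has $\Lambda((s,v);S\times V)=\Lambda(s;S)\times\{0\}$, and likewise for $N_M$.*

(iv) *If $S$ is convex, then $N_T(s;S)=N(s;S)$.*

(v) *If $\varepsilon>0$, $z^*\in N_\varepsilon(s;S)$ and $\|z^*\|\le b$, then $\langle z^*,z-s\rangle\le b\,d(z,S)+3\varepsilon\|z-s\|$ for all $z$ near $s$.*

*Proof* The inclusion in (i) holds because weak\* convergent sequences are bounded. The equality follows from a theorem of Borwein and Fitzpatrick [2]: for a decreasing sequence of bounded sets $A_k$ in the dual of a WCG space, each point of $\bigcap_k\operatorname{cl}^*A_k$ is the weak\* limit of a sequence $a_k\in A_k$.

Assertions (ii) and (iii) follow directly from the definitions. For (iv), note that a $\delta$-normal to a convex set at $s'$ satisfies $\langle z^*,z-s'\rangle\le\delta\|z-s'\|$ for all $z\in S$, and pass to the limit.

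For (v), $d(z,S)$ is the infimum of $\|z-s'\|$ over those $s'\in S$ with $\|z-s'\|\le\|z-s\|$. For such $s'$ and $z$ near $s$,
$$\langle z^*,z-s\rangle\le b\|z-s'\|+\tfrac32\varepsilon\|s'-s\|\le b\|z-s'\|+3\varepsilon\|z-s\|.\qquad\square$$

We write $z^*\in\partial_F^\varepsilon f(z)$ if $\liminf_{h\to0}\big(f(z+h)-f(z)-\langle z^*,h\rangle\big)/\|h\|\ge-\varepsilon$. For $\varepsilon=0$ this set is $\partial_Ff(z)$. The following known facts will be used.

**(K1)** (Ekeland's principle.) Let $f$ be lower semicontinuous and bounded below on a complete metric space, and let $f(w_1)<\inf f+\varepsilon\sigma$. Then some $w_2$ with $d(w_1,w_2)<\sigma$ and $f(w_2)\le f(w_1)$ minimizes $f+\varepsilon d(\cdot,w_2)$.

**(K2)** ([6]; [15, Corollary 2.29 and Theorem 2.33].) Let $f_1,f_2$ be Lipschitz functions on an Asplund space. Then $\partial_Ff_1$ is nonempty on a dense set, and $\partial_M(f_1+f_2)\subset\partial_Mf_1+\partial_Mf_2$. If $z^*\in\partial_F^\varepsilon(f_1+f_2)(z)$ and $\gamma>0$, there are $z_i\in B(z,\gamma)$ and $z_i^*\in\partial_Ff_i(z_i)$ with $\|z_1^*+z_2^*-z^*\|\le\varepsilon+\gamma$.

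**(K3)** ([15, Theorems 1.89 and 1.97].) For a Lipschitz function $f$ on a Banach space, $\partial_Mf(z)$ is the set of weak\* limits of sequences $z_k^*\in\partial_F^{\varepsilon_k}f(z_k)$ with $z_k\to z$ and $\varepsilon_k\downarrow0$. If $S$ is closed and $s\in S$, then $\partial_Md(s,S)\subset N_M(s;S)$.

## 3 Admissible sets and intersection rules for normal cones

We first single out the simplest multiplier rule that a set can be asked to satisfy.

**Definition 3.1** A closed set $S\subset Z$ is *admissible* around $\bar s\in S$, with constant $\kappa>0$, if $\bar s$ has an open neighborhood $U$ with the following property. Whenever a convex $1$-Lipschitz function $\psi:Z\to\mathbb R$ attains its minimum over $S$ at a point $s\in S\cap U$, one has
$$0\in\partial_{MR}\psi(s)+\kappa\Lambda(s;S).$$

Call a continuous seminorm $p$ on $Z$ an *Asplund seminorm* if the completion of $(Z/\ker p,p)$ is an Asplund space. For instance, $|z^*|$ is one for each $z^*\in Z^*$. The Asplund property passes to closed subspaces, finite products and isomorphic copies. Hence Asplund seminorms are stable under finite maxima, composition with bounded linear operators, and passage to equivalent seminorms.

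**Definition 3.2** A Lipschitz function $g$ on an open set $U\subset Z$ is *Asplund regular* if, for all $s\in U$ and $\varepsilon>0$, there is a ball $B(s,r)\subset U$ with the following property. For all $z\in B(s,r)$ and $\eta>0$, there are an Asplund seminorm $p$ and $\delta>0$ such that
$$g(z)\le g(z')+\varepsilon\|z'-z\|+\eta\quad\text{whenever } z'\in B(s,r),\ p(z'-z)\le\delta.\tag{3.1}$$

**Proposition 3.1** *The following Lipschitz functions are Asplund regular:*

(i) *any $g$ on an open subset of $E\times V$, where $E$ is Asplund and $V$ is Banach, such that each $g(e,\cdot)$ is weakly lower semicontinuous on its domain (either factor may be $\{0\}$);*

(ii) *finite sums, maxima and minima of Asplund regular functions;*

(iii) *$g\circ H$, where $g$ is Asplund regular and $H$ is a Lipschitz $C^1$ map between open subsets of Banach spaces.*

*Proof* Let $\kappa>0$ be a Lipschitz constant of $g$.

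(i) Choose $r$ with $B(s,2r)\subset U$, and let $z=(e,v)\in B(s,r)$. There are $v_1^*,\dots,v_n^*$ such that $g(e,v)\le g(e,v')+\eta/2$ whenever $(e,v')\in U$ and $\max_i|\langle v_i^*,v'-v\rangle|\le1$. Then (3.1) holds with $\delta=1$ and $p(e',v'):=\max\{2\kappa\|e'\|/\eta,\ \max_i|\langle v_i^*,v'\rangle|\}$.

(ii) Take the smallest of the radii, the smallest $\delta$ and the maximum of the seminorms. For a sum, first divide $\varepsilon$ and $\eta$ by the number of terms.

(iii) Put $A:=H'(s)$. For $z,z'$ near $s$ we have $\|H(z')-H(z)-A(z'-z)\|\le\varepsilon\|z'-z\|$. Apply (3.1) for $g$ to the points $H(z)$ and $H(z)+A(z'-z)$. If $p(A(z'-z))\le\delta$, this gives
$$g(H(z))\le g(H(z'))+\varepsilon(\kappa+\|A\|)\|z'-z\|+\eta.\qquad\square$$

Definition 3.2 gives no control of $\delta$. The next lemma shows that the Lipschitz constant supplies the missing quantitative information.

**Lemma 3.1** *Let $g$ be Asplund regular and $\kappa$-Lipschitz on $U$, and let $s\in U$ and $\varepsilon>0$. There is $\rho\in(0,\varepsilon)$ with $\bar B(s,\rho)\subset U$ such that, for every compact set $K\subset\bar B(s,\rho)$ and every $\eta>0$, some Asplund seminorm $p\le\|\cdot\|$ satisfies*
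$$g(z)\le g(z')+\kappa p(z'-z)+\varepsilon\|z'-z\|+\eta\qquad(z\in K,\ z'\in\bar B(s,\rho)).\tag{3.2}$$

*Proof* Take $r$ from Definition 3.2 for $\varepsilon/2$, and let $0<\rho<\min\{\varepsilon,r/3\}$. Fix $z\in K$, and let $p_0$ and $\delta$ satisfy (3.1) for $\varepsilon/2$ and $\eta/2$. After rescaling both, we have $p_0\le\|\cdot\|$. Put $m:=\max\{1,2\rho/\delta\}$ and
$$p_z(w):=\inf_{v\in Z}\big\{\|w-v\|+mp_0(v)\big\}.$$
This seminorm satisfies $p_0\le p_z\le mp_0$ and $p_z\le\|\cdot\|$. In particular, it is an Asplund seminorm.

Let $z'\in\bar B(s,\rho)$ and $w:=z'-z$. The infimum may be restricted to those $v$ for which $\|w-v\|+mp_0(v)\le\|w\|$. Such $v$ satisfy $p_0(v)\le\delta$, $\|v\|\le2\|w\|$ and $\|z+v-s\|\le3\rho<r$. Therefore
$$g(z)\le g(z+v)+\varepsilon\|w\|+\eta/2\le g(z')+\kappa\|w-v\|+\varepsilon\|w\|+\eta/2.$$
Taking the infimum over $v$ gives (3.2) at the point $z$, with $p_z$ and $\eta/2$.

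Finally, choose a finite $\eta/(4\kappa+2\varepsilon)$-net $z_1,\dots,z_n$ of $K$ and put $p:=\max_ip_{z_i}$. The difference of the two sides of (3.2) is $(2\kappa+\varepsilon)$-Lipschitz in $z$, so (3.2) holds on all of $K$. $\square$

**Theorem 3.1** *Let $S$ be a closed subset of a Banach space $Z$, and let $U$ be an open neighborhood of $\bar s\in S$. Suppose that an Asplund regular $\kappa$-Lipschitz function $g:U\to\mathbb R$, with $\kappa>0$, satisfies*
$$g=0\ \text{ on }S\cap U,\qquad d(\cdot,S)\le g\ \text{ on }U.$$
*Then $S$ is admissible around $\bar s$ with constant $\kappa$.*

*Proof* Let $\psi$ and $s$ be as in Definition 3.1. We may assume that $s=0$ and $\psi(0)=0$. Then $\psi+d(\cdot,S)\ge0$ on $Z$. Fix $\varepsilon>0$ and a finite-dimensional subspace $L\subset Z$.

*Step 1: a penalty that factors through an Asplund space.* Take $\rho$ from Lemma 3.1, and then take $p$ for $K:=L\cap\bar B(0,\rho)$ and $\eta:=\varepsilon\rho/5$. Write $p=\|J\cdot\|$, where $J:Z\to E$ is linear, $\|J\|\le1$, and $E$ is Asplund. For $w=(v,c)\in L\times Z$, put
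$$Aw:=J(v-c),\qquad f(w):=\psi(v)+2\varepsilon\|w\|.$$
Note that $\|A\|\le1$. Let $\Omega:=K\times(S\cap\bar B(0,\rho))$. For $w\in\Omega$, inequality (3.2) and $g(c)=0$ give
$$0\le\psi(v)+g(v)\le\psi(v)+\kappa\|Aw\|+\varepsilon\|w\|+\eta.$$
Thus
$$f(w)+\kappa\|Aw\|\ge\varepsilon\|w\|-\eta\qquad(w\in\Omega).\tag{3.3}$$

*Step 2: linearization of the penalty.* By (3.3), the function
$$\nu(e):=\inf_{w\in\Omega}\big\{f(w)+\kappa\|Aw+e\|\big\}$$
is finite and $\kappa$-Lipschitz on $E$. By (K2), there are $e$ with $\kappa\|e\|\le\eta$ and $e^*\in\partial_F\nu(e)$. Then $\|e^*\|\le\kappa$, and $\nu(e)\le\eta$ because $0\in\Omega$. Choose $\sigma\in(0,\rho/5)$ such that
$$\nu(e+e')\ge\nu(e)+\langle e^*,e'\rangle-\varepsilon\|e'\|\qquad(\|e'\|\le\sigma).$$
Next choose $w_1\in\Omega$ with $f(w_1)+\kappa\|Aw_1+e\|<\nu(e)+\varepsilon\sigma$. By (3.3), $\varepsilon\|w_1\|-2\eta<2\eta$, so $\|w_1\|<4\rho/5$.

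For $w\in\Omega_1:=\Omega\cap\bar B(w_1,\sigma)$, we have
$$f(w)+\kappa\|Aw_1+e\|\ge\nu(e+A(w_1-w))\ge\nu(e)+\langle e^*,A(w_1-w)\rangle-\varepsilon\|w-w_1\|.$$
Hence $\Phi(w):=f(w)+\langle e^*,Aw\rangle+\varepsilon\|w-w_1\|$ satisfies $\Phi(w_1)<\inf_{\Omega_1}\Phi+\varepsilon\sigma$. By (K1), some $w_2=(v_2,c_2)$ with $\|w_2-w_1\|<\sigma$ minimizes $\Phi+\varepsilon\|\cdot-w_2\|$ over $\Omega_1$.

Put $u^*:=J^*e^*$. Since $\|w_2\|<\rho$, the point $w_2$ is a local minimizer over $L\times S$ of
$$w=(v,c)\longmapsto\psi(v)+\langle u^*,v-c\rangle+4\varepsilon\|w-w_2\|.$$
Fixing $v=v_2$, we obtain
$$u^*\in N_{4\varepsilon}(c_2;S),\qquad\|u^*\|\le\kappa,\qquad\|c_2\|<\varepsilon.\tag{3.4}$$
Fixing $c=c_2$, and using convexity and $\|v_2\|<\varepsilon$, we obtain
$$\psi(v)+\langle u^*,v\rangle+4\varepsilon(\|v\|+\varepsilon)\ge-(1+\kappa)\varepsilon\qquad(v\in L).\tag{3.5}$$

*Step 3: passage to the limit.* Direct the pairs $(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. The corresponding bounded net of functionals $u^*$ has a weak\* cluster point $\bar u^*$. By (3.4), $\bar u^*\in\kappa\Lambda(0;S)$. By (3.5), $-\bar u^*\in\partial_{MR}\psi(0)$. $\square$

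**Corollary 3.1** *The following closed sets are admissible:*

(i) *subsets of Asplund spaces and convex subsets of Banach spaces, around every point and with constant $1$;*

(ii) *$\operatorname{epi}f$ around $(z,f(z))$, if $f$ is Asplund regular near $z$;*

(iii) *$\operatorname{Gr}F$ around $(\bar x,\bar y)$, if $X$ is Asplund, $Y$ is Banach, and $F:X\rightrightarrows Y$ has convex values and the Aubin property around $(\bar x,\bar y)$.*

*Proof* Apply Theorem 3.1 and Proposition 3.1 to the functions $d(\cdot,S)$, $\max\{f(z')-\alpha,0\}$ and $d(y,F(x))$, respectively. The last function is convex in $y$. Its Lipschitz continuity near $(\bar x,\bar y)$ is equivalent to the Aubin property [15, Theorem 1.41]. $\square$

Admissibility concerns one set and convex test functions. We now show that it already yields the calculus for two nonconvex sets.

**Lemma 3.2** *Let $S,\bar s,\kappa,U$ be as in Definition 3.1. Let $\gamma\in(0,1)$ satisfy $B(\bar s,6\gamma)\subset U$, let $z\in B(\bar s,2\gamma)$, and let $L\subset Z$ be a finite-dimensional subspace. Suppose that $\xi\in L^*$ is a Fréchet subgradient at $0$ of $L\ni v\mapsto d(z+v,S)$. Then there are $s\in S\cap B(\bar s,6\gamma)$ and $u^*\in(1+\gamma)\kappa\Lambda(s;S)$ with $\|u^*|_L-\xi\|\le3\gamma$.*

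*Proof* Put $d_0:=d(z,S)<2\gamma$. Choose $\sigma\in(0,\gamma)$ such that $d(z+v,S)\ge d_0+\xi(v)-\gamma\|v\|$ for all $v\in L$ with $\|v\|\le\sigma$. The function
$$\psi(w):=\min_{v\in L,\ \|v\|\le\sigma}\big\{\|z+v-w\|-\xi(v)+2\gamma\|v\|\big\}$$
is convex and $1$-Lipschitz on $Z$. For $w\in S$, the expression in braces is at least $d_0+\gamma\|v\|$.

Take $s_1\in S$ with $\|z-s_1\|<d_0+\gamma\sigma$. Then $\psi(s_1)<d_0+\gamma\sigma\le\inf_S\psi+\gamma\sigma$. By (K1), some $s\in S$ with $\|s-s_1\|<\sigma$ and $\psi(s)<d_0+\gamma\sigma$ minimizes $\psi+\gamma\|\cdot-s\|$ over $S$. Since $\|s-\bar s\|<6\gamma$, admissibility gives $u^*\in(1+\gamma)\kappa\Lambda(s;S)$ with
$$-\langle u^*,h\rangle\le\psi(s+h)-\psi(s)+\gamma\|h\|\qquad(h\in Z).$$

A vector $v_0$ attaining the minimum in $\psi(s)$ satisfies $\|v_0\|<\sigma$. For small $h\in L$, we may therefore test $\psi(s+h)$ with $v_0+h$. This gives $\psi(s+h)\le\psi(s)-\xi(h)+2\gamma\|h\|$. Consequently, $\xi(h)-\langle u^*,h\rangle\le3\gamma\|h\|$ on $L$. $\square$

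**Theorem 3.2** *Let $C,D\subset Z$ be admissible around $\bar z\in C\cap D$ with constant $\kappa$, and put $\theta:=d(\cdot,C)+d(\cdot,D)$. Then*
$$\partial_M\theta(\bar z)\subset\kappa\Lambda(\bar z;C)+\kappa\Lambda(\bar z;D).\tag{3.6}$$
*If $Z$ is Asplund or WCG, then also $\partial_M\theta(\bar z)\subset N_M(\bar z;C)+N_M(\bar z;D)$.*

*Proof* Let $z^*\in\partial_M\theta(\bar z)$. Fix a finite-dimensional subspace $L$ and a small $\gamma>0$. Weak\* convergence implies norm convergence of the restrictions to $L$. So (K3) provides $z\in B(\bar z,\gamma)$ such that $z^*|_L\in\partial_F^\gamma\big(\theta(z+\cdot)|_L\big)(0)$.

Apply (K2) in $L$. We obtain Fréchet subgradients $\xi_1$ of $d(z+\cdot,C)|_L$ and $\xi_2$ of $d(z+\cdot,D)|_L$, at points of norm less than $\gamma$, with $\|\xi_1+\xi_2-z^*|_L\|\le2\gamma$. Lemma 3.2 now gives $s_1\in C$ and $s_2\in D$, both in $B(\bar z,6\gamma)$, and
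$$u_1^*\in(1+\gamma)\kappa\Lambda(s_1;C),\quad u_2^*\in(1+\gamma)\kappa\Lambda(s_2;D),\quad\|(u_1^*+u_2^*-z^*)|_L\|\le8\gamma.$$
Take a weak\* cluster point of the bounded net $(u_1^*,u_2^*)$ indexed by $(L,\gamma)$. Proposition 2.1(ii) yields (3.6).

The last assertion follows from Proposition 2.1(i) in WCG spaces, and from (K2) and (K3) in Asplund spaces. $\square$

The next corollary extends the intersection rule of Ngai and Théra [18].

**Corollary 3.2** *In the setting of Theorem 3.2, suppose that $d(\cdot,C\cap D)\le a\theta$ near $\bar z$ for some $a>0$. Then*
$$N_M(\bar z;C\cap D)\subset N_T(\bar z;C)+N_T(\bar z;D).$$
*One may replace $N_T$ by $N_M$ if $Z$ is Asplund or WCG.*

*Proof* Let $z^*\in N_M(\bar z;C\cap D)$ be generated by $z_k^*\in N_{\varepsilon_k}(z_k;C\cap D)$ with $\|z_k^*\|\le b$. By Proposition 2.1(v), $z_k^*\in\partial_F^{3\varepsilon_k}(ab\theta)(z_k)$ for large $k$. Thus $z^*\in ab\,\partial_M\theta(\bar z)$, and Theorem 3.2 applies. $\square$

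## 4 Subdifferentials of optimal value functions

Given $F:X\rightrightarrows Y$ and $\varphi:X\times Y\to\overline{\mathbb R}$, put
$$\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},\qquad M(x):=\{y\in F(x)\mid\varphi(x,y)=\mu(x)\}.$$
We fix $\bar x$ with $\mu(\bar x)$ finite. Until Subsection 4.3, $X$ and $Y$ are Banach spaces, $\operatorname{Gr}F$ is closed, and $\varphi$ is lower semicontinuous. Write
$$C:=\operatorname{epi}\varphi,\qquad D:=\operatorname{Gr}F\times\mathbb R,\qquad\theta:=d(\cdot,C)+d(\cdot,D).$$
For $\bar y\in M(\bar x)$, put $\bar z:=(\bar x,\bar y,\mu(\bar x))$. The conditions of [9] require, for some $a>0$, that

$(A_1)$ $\ d(\cdot,C\cap D)\le a\theta$ near $\bar z$; or

$(A_2)$ $\ \partial_Md(\bar z,C\cap D)\subset a\,\partial_Md(\bar z,C)+a\,\partial_Md(\bar z,D)$.

We use instead the following conditions at $\bar y$:

$(A_*)$ there is $a>0$ such that $d((x,\alpha),\operatorname{epi}\mu)\le a\,\theta(x,y,\alpha)$ for all $(x,y,\alpha)$ near $\bar z$;

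$(B)$ $\operatorname{epi}\varphi$ is admissible around $\bar z$, and $\operatorname{Gr}F$ is admissible around $(\bar x,\bar y)$, with a common constant $\kappa$.

The nonexpansive projection $(x,y,\alpha)\mapsto(x,\alpha)$ sends $C\cap D$ into $\operatorname{epi}\mu$. Hence $(A_1)$ implies $(A_*)$. By Corollary 3.1(i), $(B)$ always holds in Asplund spaces.

**Proposition 4.1** *If $\varphi$ is $\lambda$-Lipschitz near $(\bar x,\bar y)$, then $(A_*)$ holds with $a=1+\lambda$. Both $(A_*)$ and $(B)$ hold in each of the following cases:*

(i) *$X$ is Asplund, $\varphi$ is Lipschitz near $(\bar x,\bar y)$ and weakly lower semicontinuous in $y$, and $F$ has convex values and the Aubin property around $(\bar x,\bar y)$;*

(ii) *$F(x)=\{y\mid g(x,y)\le0\}$ and, near $(\bar x,\bar y)$, the functions $\varphi$ and $g$ are Asplund regular and $d(\cdot,\operatorname{Gr}F)\le c\max\{g,0\}$ for some $c>0$.*

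*Proof* Let $(w,\alpha)$, $(w',\alpha)\in D$ and $(w'',\alpha'')\in C$ be three points near $\bar z$, the first being arbitrary. The point $(w',\max\{\alpha,\varphi(w')\})$ lies in $C\cap D$, and
$$\varphi(w')-\alpha\le|\alpha''-\alpha|+\lambda\|w-w''\|+\lambda\|w-w'\|.$$
This gives $(A_1)$, and hence $(A_*)$, with $a=1+\lambda$. Condition $(B)$ follows from Proposition 3.1, Theorem 3.1 and Corollary 3.1. $\square$

For example, let $X$ be Asplund and $Y=L^1(0,1)$. By Proposition 3.1, the objective $\|y-H(x)\|+f(x,Ay)$ is Asplund regular for every Lipschitz map $H$, every bounded linear operator $A$ into a Hilbert space, and every Lipschitz function $f$.

Two lemmas reduce the estimates to Theorem 3.2.

**Lemma 4.1** *Let $\bar y\in M(\bar x)$. Let $\vartheta$ be a Lipschitz function on $X\times Y\times\mathbb R$ that vanishes on $C\cap D$ and satisfies $d((x,\alpha),\operatorname{epi}\mu)\le\vartheta(x,y,\alpha)$ near $\bar z$. Let $b>0$, and let $\varepsilon_k,\rho_k>0$ tend to zero. Suppose that $w_k=(x_k,\alpha_k)\to(\bar x,\mu(\bar x))$, that $w_k^*=(u_k^*,\beta_k)\to(u^*,\beta)$ weak\*, and that*
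$$\langle w_k^*,w-w_k\rangle\le b\,d(w,\operatorname{epi}\mu)+\varepsilon_k\|w-w_k\|\qquad(\|w-w_k\|\le\rho_k).\tag{4.1}$$
*If there are $y_k\in F(x_k)$ with $y_k\to\bar y$ and $\varphi(x_k,y_k)\le\alpha_k+\varepsilon_k\rho_k$, then $(u^*,0,\beta)\in b\,\partial_M\vartheta(\bar z)$.*

*Proof* Put $z_k:=(x_k,y_k,\alpha_k)$ and $z_k^*:=(u_k^*,0,\beta_k)$. For large $k$, the function
$$\Phi_k(z):=b\vartheta(z)-\langle z_k^*,z-z_k\rangle+\varepsilon_k\|z-z_k\|$$
is nonnegative on $\bar B(z_k,\rho_k)$. Let $c$ exceed the Lipschitz constant of $b\vartheta$. Since $(x_k,y_k,\alpha_k+\varepsilon_k\rho_k)\in C\cap D$, we have $\Phi_k(z_k)<c\varepsilon_k\rho_k$.

By (K1), some $z_k'\in B(z_k,\rho_k)$ is a local minimizer of $\Phi_k+c\varepsilon_k\|\cdot-z_k'\|$. Hence $z_k^*\in\partial_F^{(c+1)\varepsilon_k}(b\vartheta)(z_k')$, and (K3) completes the proof. $\square$

**Lemma 4.2** *Assume $(B)$, and let $(u^*,0,\beta)\in t\,\partial_M\theta(\bar z)$ with $t>0$. Then there is $(x^*,y^*)$ such that*
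$$(x^*,y^*,\beta)\in t\kappa\Lambda(\bar z;\operatorname{epi}\varphi),\qquad(u^*-x^*,-y^*)\in t\kappa\Lambda((\bar x,\bar y);\operatorname{Gr}F).\tag{4.2}$$
*If $X\times Y$ is Asplund or WCG, the same holds with $N_M$ in place of $t\kappa\Lambda$.*

*Proof* By Theorem 3.2 and Proposition 2.1(iii), it suffices to show that $D$ is admissible around $\bar z$ with constant $\kappa$.

Let a convex $1$-Lipschitz function $\psi$ attain its minimum over $D$ at a point $(s,\alpha)$ near $\bar z$. Then $\psi_0:=\inf_{\alpha'}\psi(\cdot,\alpha')$ satisfies $\psi_0(s)=\psi(s,\alpha)$. It is therefore finite, convex and $1$-Lipschitz, and it attains its minimum over $\operatorname{Gr}F$ at $s$. So there is $w^*\in\kappa\Lambda(s;\operatorname{Gr}F)$ with $-w^*\in\partial_{MR}\psi_0(s)$. It follows that $(w^*,0)\in\kappa\Lambda((s,\alpha);D)$ and $-(w^*,0)\in\partial_{MR}\psi(s,\alpha)$. $\square$

### 4.1 Estimates for the Fréchet subdifferential

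**Theorem 4.1** *Let $X,Y$ be Banach spaces, let $\operatorname{Gr}F$ be closed, and let $\varphi$ be lower semicontinuous. Suppose that $\mu(\bar x)$ is finite and that $(A_*)$ and $(B)$ hold at $\bar y\in M(\bar x)$. Then*
$$\partial_F\mu(\bar x)\subset\bigcup_{(x^*,y^*)\in\partial_T\varphi(\bar x,\bar y)}\big\{x^*+D_T^*F(\bar x,\bar y)(y^*)\big\},\tag{4.3}$$
$$\partial^\infty_F\mu(\bar x)\subset\bigcup_{(x^*,y^*)\in\partial^\infty_T\varphi(\bar x,\bar y)}\big\{x^*+D_T^*F(\bar x,\bar y)(y^*)\big\}.\tag{4.4}$$
*More precisely, each $(u^*,\beta)\in N_F((\bar x,\mu(\bar x));\operatorname{epi}\mu)$ admits a decomposition (4.2) with $t=a\max\{\|u^*\|,|\beta|\}$. If $X\times Y$ is Asplund or WCG, then (4.3) and (4.4) hold with the subscript $M$ in place of $T$.*

*Proof* Put $b:=\max\{\|u^*\|,|\beta|\}$. The case $b=0$ is trivial. Otherwise, take $\varepsilon_k=1/k$ and the constant sequences $w_k=(\bar x,\mu(\bar x))$, $w_k^*=(u^*,\beta)$ and $y_k=\bar y$. Proposition 2.1(v) provides $\rho_k\downarrow0$ satisfying (4.1).

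Lemma 4.1 with $\vartheta=a\theta$ gives $(u^*,0,\beta)\in ab\,\partial_M\theta(\bar z)$. Now apply Lemma 4.2. The cases $\beta=-1$ and $\beta=0$ give (4.3) and (4.4). $\square$

The assumption on $F$ cannot be weakened if the bound on the multipliers is retained.

**Theorem 4.2** *For a map $F$ with closed graph between Banach spaces and $(\bar x,\bar y)\in\operatorname{Gr}F$, the following are equivalent:*

(i) *$\operatorname{Gr}F$ is admissible around $(\bar x,\bar y)$.*

(ii) *There are $c>0$ and an open neighborhood $U$ of $(\bar x,\bar y)$ with the following property. For every convex $1$-Lipschitz objective $\varphi$, every $(x,y)\in U\cap\operatorname{Gr}M$ and every $u^*\in\partial_F\mu(x)$, some $(x^*,y^*)\in\partial_{MR}\varphi(x,y)$ satisfies*
$$(u^*-x^*,-y^*)\in c\max\{1,\|u^*\|\}\,\Lambda((x,y);\operatorname{Gr}F).$$

*Proof* Assume (i), with constant $\kappa\ge1$ and neighborhood $U$. At each point of $U\cap\operatorname{Gr}M$, condition $(A_*)$ holds with $a=2$, and $(B)$ holds by Corollary 3.1(i). Theorem 4.1 and Proposition 2.1(iv) give (ii) with $c=2\kappa$.

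Conversely, let a convex $1$-Lipschitz function $\psi$ attain its minimum over $\operatorname{Gr}F$ at $(x,y)\in U$. For $\varphi:=\psi$, we have $y\in M(x)$, and $x$ minimizes $\mu$. Applying (ii) with $u^*=0$ gives (i). $\square$

The next example shows that Lipschitz continuity alone does not suffice. Neither does weak closedness without the error bound of Theorem 3.1.

*Example 4.1* In both parts, $X=\mathbb R$, $Y$ is isomorphic to $\ell^1$, $\varphi$ is Lipschitz, $\mu\equiv0$ and $(\bar x,\bar y)=0$. Thus $(A_1)$ holds and $0\in\partial_F\mu(0)$. We use the inequality $\|v\pm\tau e_n\|\ge\|v\|+\tau-2|v_n|$ for $v\in\ell^1$ and $\tau>0$.

(a) Let $Y=\ell^1$, $F\equiv\{0\}$ and $\varphi(x,y)=-\|y\|$. Test an $\varepsilon$-normal $(x^*,y^*,\beta)$ to $\operatorname{epi}\varphi$ at $(x,y,\alpha)$ against the two points $(x,y\pm\tau e_n,\alpha-\tau+2|y_n|)$ of $\operatorname{epi}\varphi$. Averaging, and letting $n\to\infty$ and then $\tau\downarrow0$, gives $\beta\ge-2\varepsilon$. Hence $\partial_T\varphi(0,0)=\emptyset$, and (4.3) fails.

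(b) Let $Y=(\ell^1)^3\times\mathbb R^2$, with points $y=(v,p,q,t,r)$. Take the convex objective $\varphi(x,y)=t+\|v\|$ and
$$F\equiv S:=\{y\mid p,q\ge0,\ \|v\|\le r,\ p-q=rv,\ t\ge-\|v\|\}.$$
The set $S$ is weakly closed. Indeed, along a weakly convergent net in $S$, the components $p$ and $q$ converge in norm, because the norm of $\ell^1$ agrees with a linear functional on the positive cone. Then $v$ converges in norm as well: use $v=(p-q)/r$ if the limit of $r$ is positive, and $\|v\|\le r$ otherwise.

Let $y^*=(v^*,p^*,q^*,t^*,r^*)\in N_\varepsilon(y;S)$ with $\|y^*\|\le1$. Put $h_\pm:=(r+\tau)(v\pm\tau e_n)-rv$, so that $\|h_\pm\|\le\tau(2r+\tau)$. The two points
$$\big(v\pm\tau e_n,\ p+(h_\pm)^+,\ q+(h_\pm)^-,\ t-\tau+2|v_n|,\ r+\tau\big)$$
belong to $S$. The same averaging gives $r^*-t^*\le2r+\varepsilon(3+2r)$. Therefore $r^*\le t^*$ on $N_T(0;S)$. But (4.3) would require an element of $N_T(0;S)$ with $t^*=-1$ and $r^*=0$.

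Nets cannot be replaced by sequences in every Banach space.

*Example 4.2* Let $X=\mathbb R$, $Y=\ell^\infty$, $\varphi(x,y)=\|y\|$ and $F(x)=\{H(x)\}$, where
$$H_k(x):=\max\big\{0,\ 2^{-k}-\big||x|-2^{1-k}\big|\big\},\qquad k\ge1.$$
The map $H$ is $1$-Lipschitz, so Proposition 4.1(i) applies. If $\frac43\le2^k|x|\le\frac83$, then $H_k(x)\ge|x|/8$. Hence $\mu(x)\ge|x|/8$ near $0$, and $1/8\in\partial_F\mu(0)$.

Let $(x_n^*,-y_n^*)\in N_{\varepsilon_n}((x_n,H(x_n));\operatorname{Gr}F)$, where $x_n\to0$, $\varepsilon_n\downarrow0$ and $y_n^*\to y^*$ weak\*. Each $H(x)$ is finitely supported. Near $x_n$, only coordinates $k\ge k_n$ occur, with $k_n\to\infty$. Consequently,
$$|x_n^*|\le\sum_{k\ge k_n}|\langle y_n^*,e_k\rangle|+2\varepsilon_n.$$
Phillips' lemma [4, Chapter VII] gives $\sum_k|\langle y_n^*-y^*,e_k\rangle|\to0$. Since $\sum_k|\langle y^*,e_k\rangle|\le\|y^*\|$, it follows that $x_n^*\to0$. Thus $D_M^*F(0,0)(y^*)\subset\{0\}$ for every $y^*$, and the sequential form of (4.3) fails.

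### 4.2 Estimates for the Mordukhovich subdifferential

**Definition 4.1** Let $M_0\subset M(\bar x)$. We say that *approximate solutions cluster in $M_0$* if the following holds. Whenever $x_k\to\bar x$, $\mu(x_k)\to\mu(\bar x)$ and $0<\eta_k\to0$, there are, along a subsequence, points $y_k\in F(x_k)$ with $\varphi(x_k,y_k)\le\mu(x_k)+\eta_k$ that converge to a point of $M_0$.

If $M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)$ in the sense of [9, Definition 4.1], this holds with $M_0=\{\bar y\}$. If $M$ is $\mu$-inner semicompact at $\bar x$, it holds with $M_0=M(\bar x)$, since $\operatorname{Gr}F$ is closed and $\varphi$ is lower semicontinuous.

**Theorem 4.3** *Let $X,Y$ be Banach spaces, let $\operatorname{Gr}F$ be closed, let $\varphi$ be lower semicontinuous, and let $\mu(\bar x)$ be finite. Suppose that approximate solutions cluster in $M_0\subset M(\bar x)$, and that $(A_*)$ and $(B)$ hold at each $\bar y\in M_0$, with constants that may depend on $\bar y$. Then*
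$$\partial_M\mu(\bar x)\subset\bigcup_{\bar y\in M_0}\ \bigcup_{(x^*,y^*)\in\partial_T\varphi(\bar x,\bar y)}\big\{x^*+D_T^*F(\bar x,\bar y)(y^*)\big\}.\tag{4.5}$$
*If, in addition, $\mu$ is lower semicontinuous at $\bar x$, then*
$$\partial^\infty_M\mu(\bar x)\subset\bigcup_{\bar y\in M_0}\ \bigcup_{(x^*,y^*)\in\partial^\infty_T\varphi(\bar x,\bar y)}\big\{x^*+D_T^*F(\bar x,\bar y)(y^*)\big\}.\tag{4.6}$$
*If $X\times Y$ is Asplund or WCG, both statements hold with the subscript $M$ in place of $T$.*

*Proof* Let $(u^*,\beta)\in N_M((\bar x,\mu(\bar x));\operatorname{epi}\mu)$ with $\beta\in\{-1,0\}$. Take generating sequences
$$(u_k^*,\beta_k)\in N_{\delta_k}((x_k,\alpha_k);\operatorname{epi}\mu),\qquad\delta_k\downarrow0,$$
with norms bounded by some $b>0$.

We first check that $\mu(x_k)\to\mu(\bar x)$. If $\alpha_k>\mu(x_k)$, vertical variations give $|\beta_k|\le\delta_k$. So for $\beta=-1$, we have $\alpha_k=\mu(x_k)$ for large $k$. For $\beta=0$, the claim follows from $\mu(x_k)\le\alpha_k$ and the lower semicontinuity of $\mu$ at $\bar x$.

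By Proposition 2.1(v), inequality (4.1) holds with $\varepsilon_k:=3\delta_k$ and suitable $\rho_k\downarrow0$. Apply Definition 4.1 with $\eta_k:=\varepsilon_k\rho_k$. Along a subsequence, we obtain $y_k\in F(x_k)$ converging to some $\bar y\in M_0$, with $\varphi(x_k,y_k)\le\alpha_k+\varepsilon_k\rho_k$.

Lemma 4.1 with $\vartheta=a\theta$ gives $(u^*,0,\beta)\in ab\,\partial_M\theta(\bar z)$. Lemma 4.2 completes the proof. $\square$

*Remark 4.1* Under $(A_2)$ in place of $(A_*)$ and $(B)$, the sequential forms of (4.3)–(4.6) hold in all Banach spaces, the other assumptions being unchanged. To see this, use Lemma 4.1 with $\vartheta=d(\cdot,C\cap D)$, followed by $(A_2)$ and (K3). Thus the Asplund assumption in [9] matters only when one starts from a metric inequality.

*Remark 4.2* Lower semicontinuity of $\mu$ cannot be omitted from (4.6), nor from the singular estimates of [9, Theorem 4.3]. Let $X=Y=\mathbb R$ and $\varphi(x,y)=-\min\{|y|,1\}$. Put $F(1/k)=\{0,k\}$ for $k\in\mathbb N$, and $F(x)=\{0\}$ otherwise. Then $(A_1)$ holds, $M$ is $\mu$-inner semicontinuous at $(0,0)$, and the right side of (4.6) is $\{0\}$. However, for $k\ge2$, the set $\operatorname{epi}\mu$ is a vertical segment near $(1/k,-1/k)$. Hence $\partial_M^\infty\mu(0)=\mathbb R$.

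The next example shows that Theorems 4.1 and 4.3 go beyond their counterparts in [9] even in finite dimensions.

*Example 4.3* Let $X=\mathbb R$, $Y=\mathbb R^2$ and $F\equiv\{y\mid y_2\le0\}$. Put $\varphi(x,y)=-|x|-y_2$ if $y_2\ge y_1^2$, and $\varphi(x,y)=+\infty$ otherwise. Then $M\equiv\{0\}$ and $\mu(x)=-|x|$. For every $z=(x,y,\alpha)$,
$$-|x|-\alpha=(-|x|-y_2-\alpha)+y_2\le d(z,C)+d(z,D).$$
So $(A_*)$ holds with $a=1$, and both theorems apply at the origin.

The set $C$ is the union of the two convex sets $\{y_1^2\le y_2,\ \pm x-y_2\le\alpha\}$. Every Fréchet normal to $C$ at $z$ therefore satisfies $|y_1^*|\le2|y_1||y_2^*|$. Consequently, all elements of $N_M(0;C)+N_M(0;D)$ have $y_1^*=0$. On the other hand, $(0,(1,0),0)$ is normal to $C\cap D$ at the origin. The intersection rule fails, and by [9, Theorems 3.1 and 3.2] so do $(A_2)$ and $(A_1)$.

### 4.3 Formulas for the Moreau–Rockafellar subdifferential

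For jointly convex data, neither completeness nor closedness is needed. Here $\partial^\infty$ and $D^*$ are defined through the normal cone $N$.

**Theorem 4.4** *Let $X,Y$ be normed spaces, let $\varphi$ and $\operatorname{Gr}F$ be convex, and let $\mu(\bar x)$ be finite. If $(A_*)$ holds at $\bar y\in M(\bar x)$, then*
$$\partial_{MR}\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial_{MR}\varphi(\bar x,\bar y)}\big\{x^*+D^*F(\bar x,\bar y)(y^*)\big\}.$$
*The same equality holds with $\partial^\infty$ in place of $\partial_{MR}$ on both sides.*

*Proof* Let $(u^*,\beta)$ be normal to $\operatorname{epi}\mu$ at $(\bar x,\mu(\bar x))$, with norm $b$. For $z=(x,y,\alpha)$ near $\bar z$,
$$\langle(u^*,0,\beta),z-\bar z\rangle\le b\,d((x,\alpha),\operatorname{epi}\mu)\le ab\,\theta(z).$$
The sum rule for continuous convex functions gives $(u^*,0,\beta)\in N(\bar z;C)+N(\bar z;D)$.

Conversely, any $(u^*,0,\beta)$ in this sum is normal to $C\cap D$. The projection of $C\cap D$ is dense in $\operatorname{epi}\mu$, so $(u^*,\beta)$ is normal to $\operatorname{epi}\mu$. Taking $\beta=-1$ and $\beta=0$ gives the two equalities. $\square$

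## 5 A chain rule for subdifferentials

For Lipschitz data, the coderivative chain rule is known when both spaces are Asplund [15, Theorem 3.41]; see also the survey [13] for the underlying fuzzy calculus. Theorem 4.3 allows an arbitrary intermediate space when the outer function is Asplund regular.

**Theorem 5.1** *Let $X$ be an Asplund space and $Y$ a Banach space. Let $H:X\to Y$ and $g:Y\to\mathbb R$ be locally Lipschitz. Suppose that $g$ is Asplund regular near $\bar y:=H(\bar x)$, as is the case when $g$ is weakly lower semicontinuous. Then*
$$\partial_M(g\circ H)(\bar x)\subset\bigcup_{y^*\in\partial_Tg(\bar y)}D_T^*H(\bar x,\bar y)(y^*).$$
*If $X\times Y$ is Asplund or WCG, the subscript $T$ may be replaced by $M$.*

*Proof* Put $F(x):=\{H(x)\}$ and $\varphi(x,y):=g(y)$. Then $\mu=g\circ H$, and approximate solutions cluster in $\{\bar y\}$. Proposition 4.1 gives $(A_*)$. Proposition 3.1(iii) and Corollary 3.1 give $(B)$. By Proposition 2.1(iii), $\partial_\diamond\varphi(\bar x,\bar y)=\{0\}\times\partial_\diamond g(\bar y)$ for $\diamond\in\{M,T\}$. The assertions now follow from Theorem 4.3. $\square$

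By Example 4.2, the sequential form of this rule fails for $X=\mathbb R$ and $Y=\ell^\infty$, even when $g$ is the norm.
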